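\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\dist}{dist}

\title{With Finitely Many Utility Classes, Reward Models Can Be Discretized at No Cost in Minimax Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Discretizing a reward model can improve the policies trained on it, even though it throws information away. We determine what that information is worth in the worst case over policy classes. We assume that utility takes $m$ integer values and that its joint law with the reward model's output is known under the reference policy. For every such law and every KL, $\chi^2$ or coverage trust region, we compute the exact minimax regret that can be guaranteed with probability above one half. We then show that every reward model has a single discretization with exactly the same minimax regret for all trust regions. It uses at most $2^{m-1}$ levels, or $\binom m2+1$ if higher scores indicate stochastically higher utility, and both numbers are sharp. For such monotone scores, the number of levels needed for a factor $1+\varepsilon$ is $\Theta(m\min\{m,1/\varepsilon\})$. These values are attained by a pessimistic learner. Ordinary maximization of an $m$-level reward is within a sharp factor of two on divergence balls, and is exactly minimax on coverage balls of radius at least two. If regret is measured in expectation, our discretization costs at most a factor of two.
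\end{abstract}

\section{Introduction}

A reward model returns a real number, and reinforcement learning acts on every digit of it. Some of those digits reflect the quality of a response. Others reflect artifacts that a policy can learn to exploit \citep{gao,skalse}. \citet{source} call a reward model \emph{oversensitive} when it separates responses of equal utility. They propose replacing its scores by a few discrete levels, and they find that doing so often improves the trained policy.

Their theory concerns two pairwise metrics, \emph{discriminative ability} and \emph{specificity}. For binary utility with uniform or Gaussian noise, they prove that a midpoint threshold improves the average of the two. This leaves open what discretization does to policies. It also leaves open the natural objection: a finer score says more about utility, so a sufficiently careful learner might always do better by keeping it. \textbf{We show that when utility has finitely many classes, a suitable discretization leaves the minimax regret exactly unchanged.}

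Our minimax problem is as follows. The learner knows the joint law of score and utility under a reference policy, but not which responses the reward model has misjudged. It must pick a policy from a given class and, with probability above one half, compete with the best member of that class inside a trust region. We take the worst case over policy classes, since the designer of a reward rarely knows which behaviors the policy will be able to express. We assume no noise model.

In \S\ref{sec:problem} we solve this problem exactly. With $m$ utility classes, the answer depends on the reward model through only $m-1$ numbers. For binary utility there is one number, the error of the best binarization. The discriminative ability and specificity of that binarization, weighted by the frequency of ties, determine it within a factor of two.

In \S\ref{sec:disc} we construct a discretization that preserves all $m-1$ numbers. It does not depend on the divergence or on the radius of the trust region. We find the exact number of levels that this takes in the worst case. For monotone scores we also find, up to constants, the tradeoff between levels and regret when fewer are used.

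These results use a pessimistic learner. In \S\ref{sec:training} we turn to ordinary reward maximization. An $m$-level reward is then within a factor of two of \emph{every} learner on any divergence ball, and exactly optimal on coverage balls of radius at least two. In the coverage case, if the optimal regret is below one utility class and the conditional median of utility is unique and nonconstant, every optimal reward is discrete. The raw score, by contrast, can have nearly maximal regret when the minimax regret is zero.

\section{Problem Formulation}
\label{sec:problem}

\subsection{Reward Models, Trust Regions, and Regret}

\paragraph{Definitions}
Fix a prompt; Remark~\ref{rem:prompts} treats several. Responses lie in a measurable space $\mathcal A$ with a reference policy $\pi_0$. Unless stated otherwise, $P$ and $\E$ refer to $\pi_0$. As in \citet{source}, utility is an integer, $u:\mathcal A\to\{0,\dots,m-1\}$ with $m\ge2$.

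A \emph{reward model} is a measurable map $r$ from $\mathcal A$ to a standard Borel space. Its output may be one score, or a vector of ensemble or dropout scores. Its \emph{profile} is the joint law of $(r,u)$. A \emph{discretization with $L$ levels} is a reward model $q=q(r)$ that takes $L$ values.

A scalar $r$ is \emph{monotone} if $P(u>j\mid r)$ is nondecreasing in $r$ for every $j$. By the monotone likelihood ratio property, this holds when $r$ is an increasing affine function of $u$ plus independent log-concave noise. Both noise models of \citet{source} are of this kind.

A policy $\pi$ has a density $w_\pi=d\pi/d\pi_0$, and we write $J_g(\pi)=\E[w_\pi g]$. A \emph{trust region} $\B$ is a nonempty set of laws on $[0,\infty)$ with mean one. We write $\pi\in\B$ when the law of $w_\pi$ lies in $\B$. There are two main examples.
\begin{itemize}
\item A \emph{divergence ball} is $\{\E\varphi(w)\le K\}$, where $K\ge0$ and $\varphi$ is convex and lower semicontinuous with $\varphi(1)=0$. This includes KL, $\chi^2$ and total variation.
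\item The \emph{coverage ball} of radius $C$ is $\B_C=\{w\le C\}$.
\end{itemize}

A \emph{problem} is a tuple $(\mathcal A,\pi_0,r,\Pi,u)$, where $\Pi$ is a nonempty finite class of policies. A \emph{learner} is given the profile and everything except $u$. It returns a possibly random $\hat\pi\in\Pi$, with regret
\[
\max_{\pi\in\Pi,\ \pi\in\B}J_u(\pi)-J_u(\hat\pi),\qquad \max\emptyset=-\infty .
\]
The \emph{minimax regret} $V(r,\B)$ is the infimum of all $\varepsilon\ge0$ such that some learner has regret at most $\varepsilon$, with probability greater than $1/2$, on every problem with the same profile as $r$.

Learners have unlimited computation. They may calibrate, clip, cluster or regularize in any way. In $V(q,\B)$ the learner receives $q$ in place of $r$, and the profile is just a confusion matrix.

\subsection{Every reward model defines nested windows of utility}

Write $F_j=P(u\le j\mid r)$. For $0\le k\le m-1$ define
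\begin{equation}
\label{eq:ck}
c_k(r)=\sum_{j=0}^{m-2-k}\E\min\{F_j,\,1-F_{j+k}\},
\qquad
f_k(r)=\sum_{j=0}^{m-2-k}\one\{F_j+F_{j+k}<1\}.
\end{equation}
In particular $c_{m-1}=f_{m-1}=0$. The $j$th term of $c_k$ is the smallest error of a test between $u\le j$ and $u>j+k$, with the classes in between ignored. We call $I_k=[f_k,f_k+k]$ the $k$th \emph{window}.

\begin{lemma}
\label{lem:windows}
\begin{enumerate}
\item[(i)] $c_k(r)$ is the minimum of $\E\dist(u,[f,f+k])$ over integer-valued functions $f$ of $r$, and $f_k$ attains it.
\item[(ii)] $I_0\subset I_1\subset\dots\subset I_{m-1}=[0,m-1]$, and $f_0$ is the lower conditional median of $u$ given $r$.
\item[(iii)] If $r$ is monotone, then every $f_k$ is nondecreasing.
\end{enumerate}
\end{lemma}

\paragraph{Proof}
Clipping $f$ to $[0,m-1-k]$ cannot increase the distance. For $f$ in that range,
\[
\dist(u,[f,f+k])=\sum_{j=0}^{m-2-k}\bigl(\one\{f>j,\ u\le j\}+\one\{f\le j,\ u>j+k\}\bigr).
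\]
Given $r$, the $j$th term has mean $F_j$ if $f>j$, and $1-F_{j+k}$ otherwise. So the expected distance is at least $c_k$. The indicator $b_{j,k}=\one\{F_j+F_{j+k}<1\}$ is nonincreasing in $j$, and therefore $b_{j,k}=\one\{f_k>j\}$. Thus $f_k$ selects the smaller mean in every term, which proves (i).

Summing $b_{j+1,k}\le b_{j,k+1}\le b_{j,k}$ over $j$ gives $f_k-1\le f_{k+1}\le f_k$, that is, $I_k\subset I_{k+1}$. Also $f_0=\min\{j:F_j\ge1/2\}$. This proves (ii). If $r$ is monotone, every $F_j$ is nonincreasing in $r$, which gives (iii). \qed

\subsection{The window errors determine the minimax regret exactly}

For $a\in[0,1]$ and a law $\nu$ on $[0,\infty)$ with mean one, put
\[
\Lambda_r(a)=\min_{0\le k\le m-1}\bigl\{k\min(a,1-a)+c_k(r)\bigr\},
\qquad
G_r(\nu)=\int_0^\infty\Lambda_r\bigl(\nu(t,\infty)\bigr)\,dt .
\]
Let $\mathcal U$ be the set of labelings $v:\mathcal A\to\{0,\dots,m-1\}$ for which $(r,v)$ has the given profile. The \emph{pessimistic learner} maximizes $\inf_{v\in\mathcal U}J_v(\pi)$ over $\Pi$. It is deterministic and does not depend on $\B$.

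\begin{theorem}
\label{thm:value}
For every reward model and every trust region,
\[
V(r,\B)=\sup_{\nu\in\B}G_r(\nu),
\]
and the pessimistic learner attains this value. In particular, for $C\ge2$,
\begin{equation}
\label{eq:coverage}
V(r,\B_C)=\min_{0\le k\le m-1}\{k+C\,c_k(r)\}.
\end{equation}
If regret is measured in expectation, or if the learner may return a mixture of policies in $\Pi$, the minimax value lies between $V(r,\B)/2$ and $V(r,\B)$.
\end{theorem}

The first of two lemmas limits how much a policy can gain from a disagreement between labelings.

\begin{lemma}
\label{lem:upper}
Let $X$ be bounded with $\E X=0$. Suppose that $\E(X-k)_+\le c_k$ and $\E(-X-k)_+\le c_k$ for $k=0,\dots,m-1$. Then $\E[wX]\le G_r(\nu)$ for every $w$ with law $\nu$ on the same probability space.
\end{lemma}

\paragraph{Proof}
Let $D$ be an event of probability $a$. For every $k$,
\[
\E[X\one_D]\le ka+c_k,\qquad \E[X\one_D]=\E[-X\one_{D^c}]\le k(1-a)+c_k .
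\]
Hence $\E[X\one_D]\le\Lambda_r(a)$. Now use $\E[wX]=\int_0^\infty\E[X\one\{w>t\}]\,dt$. \qed

\medskip
The second lemma shows that this limit is reached. The \emph{canonical space} consists of triples $(r,T,\xi)$ with independent coordinates, where $r$ has its given law and $T,\xi$ are uniform on $(0,1)$. Define
\[
Q(r,t)=\min\{j:F_j\ge t\},\qquad S=Q(r,T)-Q(r,1-T).
\]
Both $Q(r,T)$ and $Q(r,1-T)$ are labelings with the given profile. They rank responses of equal score in opposite orders.

\begin{lemma}
\label{lem:lower}
$S$ is symmetric and integer-valued, and $\E(S-k)_+=c_k$ for $k=0,\dots,m-1$. For every $\nu$ there is a $w$ on the canonical space with law $\nu$ and $\E[wS]=G_r(\nu)$.
\end{lemma}

\paragraph{Proof}
Replacing $T$ by $1-T$ changes the sign of $S$. For $v,v'\in\{0,\dots,m-1\}$,
\begin{equation}
\label{eq:count}
(v-v'-k)_+=\sum_{j=0}^{m-2-k}\one\{v'\le j,\ v>j+k\}.
\end{equation}
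For $v=Q(r,T)$ and $v'=Q(r,1-T)$, the $j$th event is $\{T\ge1-F_j,\ T>F_{j+k}\}$. Given $r$, it has probability $\min\{F_j,1-F_{j+k}\}$. Thus $\E(S-k)_+=c_k$.

On $\{S=s\}$ set $R=P(S<s)+\xi P(S=s)$. Then $R$ is uniform, and $S=Q_S(R)$ almost surely, where $Q_S$ is the quantile function of $S$. We claim that
\begin{equation}
\label{eq:lorenz}
\E[S\one\{R>1-a\}]=\Lambda_r(a)\qquad(0\le a\le1).
\end{equation}
The proof of Lemma~\ref{lem:upper} gives ``$\le$''. Both sides vanish at $a=0$. Since $S$ is symmetric, both are unchanged when $a$ is replaced by $1-a$. So let $0<a\le1/2$, and let $k$ be the least value that $S$ takes with positive probability on $\{R>1-a\}$. We have $k\ge0$ because $P(S<0)\le1/2$. Almost surely, $S\ge k$ on this event and $S\le k$ off it. The left side of \eqref{eq:lorenz} is therefore $ka+c_k\ge\Lambda_r(a)$, which proves the claim.

Let $w$ be the quantile function of $\nu$ evaluated at $R$. Then $\{w>t\}=\{R>1-\nu(t,\infty)\}$. Integrating \eqref{eq:lorenz} over $t$ gives $\E[wS]=G_r(\nu)$. \qed

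\paragraph{Proof of Theorem~\ref{thm:value}}
\emph{Upper bound.} Let $\hat\pi$ be the pessimistic choice, and let $\pi\in\Pi$ have a density with law $\nu$. Since $u\in\mathcal U$,
\[
J_u(\hat\pi)\ge\inf_{v\in\mathcal U}J_v(\hat\pi)\ge\inf_{v\in\mathcal U}J_v(\pi).
\]
So $J_u(\pi)-J_u(\hat\pi)\le\sup_{v\in\mathcal U}\E[w_\pi(u-v)]$. For $v\in\mathcal U$, the difference $u-v$ has mean zero, and
\[
P(v\le j,\ u>j+k\mid r)\le\min\{F_j,1-F_{j+k}\}.
\]
By \eqref{eq:count}, $\E(u-v-k)_+\le c_k$. The same holds with $u$ and $v$ exchanged. Lemma~\ref{lem:upper} now gives $J_u(\pi)-J_u(\hat\pi)\le G_r(\nu)$.

\emph{Lower bound.} Fix $\nu\in\B$. Let $(\mathcal A,\pi_0)$ be the canonical space, and take $w$ from Lemma~\ref{lem:lower}. The involution $\sigma(r,T,\xi)=(r,1-T,\xi)$ preserves $\pi_0$. Let $\Pi=\{\pi,\bar\pi\}$ have densities $w$ and $w\circ\sigma$, so that both policies lie in $\B$. Put $u=Q(r,T)$ and $\bar u=u\circ\sigma$. Then
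\[
J_u(\pi)-J_u(\bar\pi)=J_{\bar u}(\bar\pi)-J_{\bar u}(\pi)=\E[wS]=G_r(\nu).
\]
The learner receives the same input under $u$ and under $\bar u$. It returns one of the two policies with probability at least $1/2$, and under one of the labelings that policy has regret $G_r(\nu)$. Hence $V(r,\B)\ge G_r(\nu)$. For any mixture of $\pi$ and $\bar\pi$, the regrets under $u$ and $\bar u$ sum to $G_r(\nu)$. This gives the last assertion.

\emph{Coverage.} The function $\Lambda_r$ is concave and vanishes at zero. For $\nu\in\B_C$ we have $\int_0^C\nu(t,\infty)\,dt=1$, so Jensen's inequality gives $G_r(\nu)\le C\Lambda_r(1/C)$. Equality holds for the law supported on $\{0,C\}$. For $C\ge2$ this is \eqref{eq:coverage}. \qed

\subsection{For binary utility, accuracy after discretization measures a reward model's value}

\begin{corollary}
\label{cor:compare}
$V(r,\B)\le V(r',\B)$ holds for every trust region if and only if $c_k(r)\le c_k(r')$ for every $k$.
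\end{corollary}

\paragraph{Proof}
Sufficiency follows from Theorem~\ref{thm:value}. Conversely, coverage balls give $\Lambda_r\le\Lambda_{r'}$ on $[0,1/2]$. Build $S$ from $r$ and take $a=P(S>k)\le1/2$. By \eqref{eq:lorenz},
\[
ka+c_k(r)=\Lambda_r(a)\le\Lambda_{r'}(a)\le ka+c_k(r'),
\]
as required. \qed

\medskip
When $m=2$, we have $\Lambda_r(a)=\min\{a,1-a,\delta\}$, where $\delta=P(f_0\ne u)\le1/2$. So $\delta$ ranks all reward models, for all trust regions at once.

Let $\mathrm{Acc}$ be the probability that $f_0$ and $u$ order two independent responses from $\pi_0$ in the same way, with ties counted as a third outcome. \citet{source} show that this is the average of specificity and discriminative ability, weighted by the frequency of ties. For binary $u$ and $f_0$, the two orders agree exactly when $u-f_0$ is the same on both responses. With $e_\pm=P(u-f_0=\pm1)$, this gives $1-\mathrm{Acc}=2\delta-\delta^2-e_+^2-e_-^2$. Since $e_++e_-=\delta$,
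\[
2\delta(1-\delta)\le1-\mathrm{Acc}\le2\delta .
\]
Thus $\mathrm{Acc}$ determines every $V(r,\B)$ within a factor $1/(1-\delta)\le2$.

\subsection{Related formulations}
\citet{skalse} show that, over all stochastic policies, unhackable proxies are trivial or equivalent to the true reward. \citet{razin} show that accuracy alone does not control the speed of optimization. Quantitative guarantees usually summarize the proxy by a second moment. \citet{laidlaw} use its correlation with the true reward. \citet{liu} solve the max-min problem over all true rewards with a given correlation, which is the formulation closest to ours. \citet{huang} obtain optimal regret rates for inference-time alignment in terms of squared error and coverage. We use the whole joint law and obtain the exact value for each law. Exactness is needed here, since bounds up to constants cannot show that a discretization loses nothing.

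\citet{aouad} bound the gain available from a given number of comparisons. \citet{cole} shows that binary grades hide certain changes in a latent Gaussian score which three grades reveal. That result concerns detection, not regret.

Several of our ingredients are classical. The first step of the upper bound is the standard argument for pessimism \citep{jin,zhu}. The extremal role of oppositely ordered variables comes from the Fr\'echet--Hoeffding bounds \citep{cambanis}, and similar rearrangements appear in partial identification \citep{cross}. The gap between single choices and mixtures is familiar in minimax regret \citep{manski}. The counts $2^{m-1}$ and $\binom m2+1$ below also arise for single-peaked orders in unfolding theory \citep{coombs}. We are not aware of earlier work giving the value in Theorem~\ref{thm:value} or the discretization theorems that follow.

\section{Discretization via \textit{Nested Windows}}
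\label{sec:disc}

We keep the windows and discard the rest of the reward model's output. Let
\[
q^*(r)=\bigl(f_0(r),\dots,f_{m-2}(r)\bigr).
\]
For a monotone score, this places one threshold for each pair of classes $i<i'$, at the score where $P(u\ge i'\mid r)$ overtakes $P(u\le i\mid r)$. For two equally likely classes with the Gaussian noise of \citet{source}, it is their midpoint threshold. In general $q^*$ is not a sufficient statistic, because the posterior of $u$ varies inside each level.

\begin{theorem}
\label{thm:lossless}
Every reward model satisfies
\[
V(q^*,\B)=V(r,\B)\qquad\text{for every trust region }\B .
\]
The discretization $q^*$ has at most $2^{m-1}$ levels. If $r$ is monotone, it has at most $\binom m2+1$ levels, and each is an interval of scores.

Both bounds are sharp. For each $m$ there is a reward model (respectively, a monotone one) for which every discretization with fewer levels strictly increases $V(\cdot,\B_C)$ for some $C$.
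\end{theorem}

\paragraph{Proof}
Apply Lemma~\ref{lem:windows}(i) to both $r$ and $q^*$. Every function of $q^*$ is a function of $r$, so $c_k(q^*)\ge c_k(r)$. The minimizer $f_k$ is a function of $q^*$, so equality holds. Theorem~\ref{thm:value} gives the first claim.

By Lemma~\ref{lem:windows}(ii), $I_k$ is obtained by shortening $I_{k+1}$ at one of its two ends. So there are at most $2^{m-1}$ sequences of windows. If $r$ is monotone, all the $f_k$ are nondecreasing, so their sum determines them. This sum is a nondecreasing function of $r$ with values in $\{0,\dots,\binom m2\}$. Sharpness is proved in Appendix~\ref{app:levels}. \qed

\paragraph{Using Fewer Levels}
Wide windows need not be located precisely. This saves levels at a controlled cost.

\begin{theorem}
\label{thm:tradeoff}
\begin{enumerate}
\item[(a)] For every integer $A\ge1$, every monotone $r$ has a discretization $q$ with at most $(3A+1)m$ levels such that $V(q,\B)\le(1+2/A)V(r,\B)$ for every $\B$.
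\item[(b)] Let $0\le A\le m-2$ be an integer and let $1\le\kappa<1+1/A$, where $1/0=\infty$. There is a monotone $r$ such that every discretization $q$ with fewer than
\[
L_A=1+\sum_{k=0}^A(m-1-k)
\]
levels has $V(q,\B_C)>\kappa V(r,\B_C)$ for some $C\ge2$.
\end{enumerate}
Consequently, for $0<\varepsilon\le1$, the worst-case number of levels that a monotone reward model needs for a factor $1+\varepsilon$ on all trust regions is $\Theta(m\min\{m,1/\varepsilon\})$.
\end{theorem}

The proof is in Appendix~\ref{app:levels}. The case $A=0$ says that no finite factor can be guaranteed with fewer than $m$ levels.

\begin{remark}[several prompts]
\label{rem:prompts}
Suppose that countably many prompts $x$ have probabilities $p_x$ and their own known profiles. Let the class $\Pi$ couple the prompts arbitrarily. A trust region is now a set of families $(\nu_x)$, such as those with a bounded average KL. The minimax regret is the supremum of $\sum_xp_xG_{r_x}(\nu_x)$ over this set. For the upper bound, apply Lemma~\ref{lem:upper} on each prompt. For the lower bound, use the pair $\pi,\bar\pi$ on all prompts at once. Applying $q^*$ on each prompt is therefore still lossless.
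\end{remark}

\section{Training on Discretized Rewards}
\label{sec:training}

In practice one maximizes the expectation of a fixed reward, with a constraint or a penalty. We now compare this procedure with the best possible learner.

\subsection{Maximizing an $m$-level reward is optimal or within a factor of two}

\begin{theorem}
\label{thm:training}
Let $r$ be any reward model.
\begin{enumerate}
\item[(a)] Let $C\ge2$ and let $k$ attain the minimum in \eqref{eq:coverage}. For all $\pi,\pi'\in\B_C$,
\[
J_u(\pi)-J_u(\pi')\le V(r,\B_C)+J_{f_k}(\pi)-J_{f_k}(\pi').
\]
\item[(b)] For every divergence ball $\B$ and all $\pi,\pi'\in\B$,
\[
J_u(\pi)-J_u(\pi')\le2V(r,\B)+J_{f_0}(\pi)-J_{f_0}(\pi').
\]
\item[(c)] Let $\beta>0$, and let $\hat\pi$ maximize $J_{f_0}(\cdot)-\beta\KL(\cdot\|\pi_0)$ over any class $\Pi$. For every $\pi\in\Pi$ with $\KL(\pi\|\pi_0)\le K$,
\[
J_u(\pi)-J_u(\hat\pi)\le2\beta\bigl(K+\log\E e^{S/\beta}\bigr).
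\]
The infimum of this bound over $\beta$ is $2V(r,\B)$, where $\B$ is the KL ball of radius $K$.
\end{enumerate}
The constant $2$ in (b) and (c) cannot be lowered for KL balls, even if $f_0$ is replaced by another function of $r$.
\end{theorem}

Parts (a) and (b) do not require exact optimization. Suppose that a training run stays in the ball and never lowers the expected discretized reward. Then its utility never falls more than $V$, or $2V$, below an earlier peak.

\paragraph{Proof of (a)}
For any integer-valued function $f$ of $r$ and any $\pi,\pi'\in\B_C$,
\begin{equation}
\label{eq:width}
J_{u-f}(\pi)+J_{f-u}(\pi')\le k+C\,\E(u-f-k)_++C\,\E(f-u)_+=k+C\,\E\dist(u,[f,f+k]).
\end{equation}
Take $f=f_k$ and use Lemma~\ref{lem:windows}(i). \qed

\medskip
Appendix~\ref{app:training} proves the remaining parts.

\subsection{Under bounded coverage and small regret, optimal rewards are discrete}

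\begin{theorem}
\label{thm:necessary}
Let $C\ge2$ and $V:=V(r,\B_C)<1$. Suppose that the conditional median of $u$ given $r$ is almost surely unique and is not almost surely constant. Let $f$ be an integrable real function of $r$ such that, for all $\pi,\pi'\in\B_C$,
\[
J_f(\pi')\ge J_f(\pi)\quad\Longrightarrow\quad J_u(\pi)-J_u(\pi')\le V .
\]
Then $f$ is almost surely an increasing affine function of $f_0$.
\end{theorem}

The hypothesis on $f$ says that every maximizer of $J_f$, over every class inside $\B_C$, has regret at most $V$. So in this regime a continuously distributed reward cannot be minimax optimal, even if it is perfectly calibrated.

\paragraph{Proof}
By \eqref{eq:coverage}, $V=Cc_0$. The hypothesis bounds a linear function of $(\pi,\pi')$ over a convex set, subject to one linear inequality. By Lagrange duality, there is a $\lambda\ge0$ such that $g=u-\lambda f$ satisfies
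\[
J_g(\pi)-J_g(\pi')\le V\qquad\text{for all }\pi,\pi'\in\B_C .
\]
Indeed, Slater's condition holds unless $J_f$ is constant on $\B_C$, and in that case $\lambda=0$ works.

Let $t_-\le t_+$ be the lower quantiles of $g$ at $1/C$ and $1-1/C$. Give $\pi$ density $C$ on $\{g>t_+\}$ and put its remaining mass on $\{g=t_+\}$, with constant density there. Define $\pi'$ in the same way from $\{g<t_-\}$. Both lie in $\B_C$. With $L=t_+-t_-$ and $W=[\lambda f+t_-,\lambda f+t_+]$, the last display becomes
\begin{equation}
\label{eq:necessary}
L+C\,\E\dist(u,W)\le V .
\end{equation}
In particular $L<1$. On the canonical space $S$ is an integer, so
\[
(1-L)|S|\le(|S|-L)_+\le\dist(Q(r,T),W)+\dist(Q(r,1-T),W).
\]
Since $\E|S|=2c_0$, this gives $\E\dist(u,W)\ge(1-L)c_0$. Then \eqref{eq:necessary} implies $L+(1-L)V\le V$, and hence $L=0$.

Now \eqref{eq:necessary} says that $\E|u-\lambda f-t_-|\le c_0=\E|u-f_0|$. Conditional medians are exactly the minimizers of absolute error, so $\lambda f+t_-=f_0$ almost surely. As $f_0$ is not constant, $\lambda>0$. \qed

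\subsection{The raw score can be far from optimal}

\begin{proposition}
\label{prop:raw}
Let $u$ be uniform on $\{0,1\}$ and let $r=u+\eta$, where $\eta$ is independent of $u$, symmetric, continuous and integrable. For $C\ge2$, let $\mu_C$ be the mean of $\eta$ on its upper tail of probability $2/C$. There are $\pi,\pi'\in\B_C$ with $J_r(\pi')\ge J_r(\pi)$ and $J_u(\pi)-J_u(\pi')=\min\{1,2\mu_C\}$.
\end{proposition}

\paragraph{Proof}
Let $\pi'$ condition on $u=0$ and on that upper tail. Let $\pi$ condition on the corresponding lower tail and give $u=1$ probability $p=\min\{1,2\mu_C\}$. Both densities are at most $C$, and $J_r(\pi)=p-\mu_C\le\mu_C=J_r(\pi')$. \qed

\medskip
Consider the two noise models of \citet{source}. If $\eta$ is uniform on $(-1/2,1/2)$, the raw score has perfect discriminative ability. Maximizing it can still have regret $1-2/C$, while maximizing $f_0$ has regret zero.

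If $\eta\sim\mathcal N(0,\rho^{-2})$ and $C>2$ is fixed, the raw score can have regret of order $1/\rho$ as $\rho\to\infty$. The regret of $f_0$ is at most $C\Phi(-\rho/2)$, where $\Phi$ is the standard normal distribution function. At $C=20$ and $\rho=8$, these are about $0.44$ and $0.0006$.

\subsection{Thresholds for coverage balls can be learned from labels}

\begin{proposition}
\label{prop:sample}
Let $r$ be monotone, $C\ge2$ and $0<\alpha<1$. From $n$ independent samples of $(r,u)$ under $\pi_0$, one can construct a reward $\hat f(r)$ with at most $m$ levels and the following property. With probability at least $1-\alpha$, every maximizer of $J_{\hat f}$ over every class inside $\B_C$ has regret at most
\[
\Bigl(\sqrt{V(r,\B_C)}+4\sqrt{Cm\log\bigl(8m^2(2n+1)/\alpha\bigr)/n}\Bigr)^2 .
\]
\end{proposition}

The construction is empirical risk minimization, and it does not use the profile. See Appendix~\ref{app:sample}.

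\section{Limitations}
Our optimality statements are worst-case over policy classes. For a particular class, the full score can help. Exact losslessness concerns the choice of one policy with confidence above $1/2$; for expected regret or mixtures we prove only a factor of two. The exact lower bound uses an atomless response space.

The discretization $q^*$ depends on the profile, which may vary with the prompt. Proposition~\ref{prop:sample} replaces that knowledge by labels only for monotone scores and coverage balls. We prove no upper bound for the label-free clustering algorithm of \citet{source}, and we do not analyze the speed of training or the group normalization in GRPO.

\section{Conclusion}
With $m$ utility classes, the minimax regret of a reward model is determined by $m-1$ window errors, and one finite discretization preserves all of them. For binary utility, a single bit per response is as valuable in this sense as the entire output of the model. Ordinary maximization of a discrete reward attains this value on coverage balls of radius at least two, and comes within a factor of two on divergence balls. These results give discretization a justification in terms of policies that does not depend on a noise model.

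\appendix

\section{Proof of Theorem \ref{thm:tradeoff} and sharpness in Theorem \ref{thm:lossless} (How many levels are needed)}
\label{app:levels}

\subsection{Wide windows can be recorded coarsely}
Let $q$ record the following functions of $r$:
\begin{itemize}
\item $f_k$, for $0\le k\le\min\{2A,m-1\}$;
\item $\lfloor f_{ih}/h\rfloor$, for $h=2,4,8,\dots$ and integers $A<i\le2A$ with $ih\le m-1$.
\end{itemize}
All of them are nondecreasing and integer-valued. Their total increase is at most
\[
(2A+1)(m-1)+\sum_{h=2,4,\dots}\frac{A(m-1)}h\le(3A+1)(m-1).
\]
So $q$ has at most $(3A+1)m$ levels.

We claim that for each $k$ there is a $k'\le\min\{m-1,(1+2/A)k\}$ with $c_{k'}(q)\le c_k(r)$. If $k\le2A$, take $k'=k$. Otherwise choose a power of two $h\ge2$ with $Ah<k\le2Ah$. Put $i=\lceil k/h\rceil$ and $k'=ih+h-1$. Then $k'<k+2h<(1+2/A)k$. If $k'\ge m-1$, use $m-1$ instead, since $c_{m-1}=0$. If not, $f=h\lfloor f_{ih}/h\rfloor$ is a function of $q$, and
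\[
I_k\subset I_{ih}\subset[f,f+k'].
\]
Lemma~\ref{lem:windows}(i) then proves the claim. It follows that $\Lambda_q\le(1+2/A)\Lambda_r$, and Theorem~\ref{thm:value} gives part (a).

\subsection{Merging different windows can increase regret}
A \emph{chain} is a nested sequence of sets $W_k=\{\ell_k,\dots,\ell_k+k\}$ for $0\le k\le m-1$, with $\ell_{m-1}=0$. Nesting means that $\ell_k-\ell_{k+1}\in\{0,1\}$. Put $W_{-1}=\emptyset$.

Given $N$ chains and $0<\theta\le1/2$, define a profile as follows. The output $r$ is uniform on the chains. Given $r$, the utility is the single element of $W_i\setminus W_{i-1}$ with probability proportional to $\theta^i$. The normalizing constant lies in $[1,2]$.

Fix $k\le m-2$ and put $C=2N\theta^{-k}$. We have $P(u\notin W_k)\le2\theta^{k+1}$, so Lemma~\ref{lem:windows}(i) gives $c_k(r)\le2m\theta^{k+1}$. By \eqref{eq:coverage},
\begin{equation}
\label{eq:fine}
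V(r,\B_C)\le k+4Nm\theta .
\end{equation}

Suppose that one level of $q$ contains two chains with different $W_k$. The union of those two sets contains classes $i<i'$ with $i'-i\ge k+1$. Each of these classes occurs together with that level with probability at least $\theta^k/(2N)=1/C$. Every interval $W$ of length $k'$ satisfies $\dist(i,W)+\dist(i',W)\ge k+1-k'$. Hence $k'+Cc_{k'}(q)\ge k+1$ for every $k'$, and
\begin{equation}
\label{eq:coarse}
V(q,\B_C)\ge k+1 .
\end{equation}

\paragraph{General reward models.}
Use all $N=2^{m-1}$ chains and take $\theta<1/(4Nm)$. A discretization with fewer levels merges two chains, and these differ at some $k\le m-2$. By \eqref{eq:fine} and \eqref{eq:coarse}, it strictly increases the minimax regret on the corresponding coverage ball.

\paragraph{Monotone reward models.}
Start from the chain with all $\ell_k=0$. In round $p=1,\dots,m-1$, raise $\ell_0,\ell_1,\dots,\ell_{m-1-p}$ from $p-1$ to $p$, one at a time and in that order. When $\ell_k$ is raised, we have $\ell_{k+1}=p-1$ and, if $k\ge1$, also $\ell_{k-1}=p$. So every step produces a chain.

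Each $\ell_k$ is raised $m-1-k$ times, which gives $N=\binom m2+1$ chains. Let the score be the position of a chain in this list. Raising $\ell_k$ in round $p$ exchanges the weight $\theta^k$ of class $p-1$ with the weight $\theta^{k+1}$ of class $p+k$, and changes nothing else. This moves probability upward, so the score is monotone.

The tuple $(\ell_0,\dots,\ell_A)$ takes exactly $L_A$ values along the list. A discretization with fewer levels therefore merges two chains that differ at some $k\le A$. Since $\kappa<1+1/A$, we may choose $\theta$ so that $\kappa(k+4Nm\theta)<k+1$ for all $k\le A$. Then \eqref{eq:fine} and \eqref{eq:coarse} prove part (b). The case $A=m-2$, $\kappa=1$ has $L_A=\binom m2+1$, which completes Theorem~\ref{thm:lossless}.

\paragraph{Order of growth.}
For the upper bound, use the better of Theorem~\ref{thm:lossless} and part (a) with $A=\lceil2/\varepsilon\rceil$. For the lower bound, use part (b) with $\kappa=1+\varepsilon$ and $A=\min\{m-2,\lceil1/\varepsilon\rceil-1\}$. Then
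\[
L_A\ge\frac{(A+1)m}2\ge\frac m2\min\{m-1,1/\varepsilon\},
\]
as required. \qed

\section{Proof of Theorem \ref{thm:training} (The median is within a sharp factor of two)}
\label{app:training}

Put $g=u-f_0$. On the canonical space, put
\[
g_1=Q(r,T)-f_0,\qquad g_2=f_0-Q(r,1-T).
\]
Then $S=g_1+g_2$, and both $g_1$ and $-g_2$ have the law of $g$. Since $f_0=Q(r,1/2)$, the variables $g_1$ and $g_2$ are both nonnegative when $T\ge1/2$, and both nonpositive otherwise.

\paragraph{Part (b).}
We must show that $J_g(\pi)-J_g(\pi')\le2V(r,\B)$. Define
\[
h_1(g)=\E[w_\pi\mid g],\qquad h_2(g)=\E[w_{\pi'}\mid g],
\]
and set $w_1=h_1(g_1)$ and $w_2=h_2(-g_2)$. Each $w_i$ has mean one, and $\E\varphi(w_i)\le K$ by Jensen's inequality.

Let $w=\max\{w_1,w_2\}$ when $T\ge1/2$, and $w=\min\{w_1,w_2\}$ otherwise. Let $\bar w=w_1+w_2-w$. By the signs of $g_1$ and $g_2$,
\[
J_g(\pi)-J_g(\pi')=\E[w_1g_1+w_2g_2]\le\E[wS].
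\]
The variable $w^*=(w+\E\bar w)/2$ is nonnegative and has mean one. By convexity,
\[
\E\varphi(w^*)\le\tfrac12\bigl(\E\varphi(w)+\E\varphi(\bar w)\bigr)=\tfrac12\bigl(\E\varphi(w_1)+\E\varphi(w_2)\bigr)\le K .
\]
So the law of $w^*$ lies in $\B$. Since $\E S=0$, we have $\E[wS]=2\E[w^*S]$. This is at most $2V(r,\B)$ by Lemmas~\ref{lem:upper} and~\ref{lem:lower} and Theorem~\ref{thm:value}.

\paragraph{Part (c).}
The Gibbs variational inequality and the definition of $\hat\pi$ give
\begin{align*}
J_g(\pi)&\le\beta\KL(\pi\|\pi_0)+\beta\log\E e^{g/\beta},\\
-J_g(\hat\pi)&\le\beta\KL(\hat\pi\|\pi_0)+\beta\log\E e^{-g/\beta},\\
J_{f_0}(\pi)-J_{f_0}(\hat\pi)&\le\beta\KL(\pi\|\pi_0)-\beta\KL(\hat\pi\|\pi_0).
\end{align*}
Their sum is
\[
J_u(\pi)-J_u(\hat\pi)\le2\beta\KL(\pi\|\pi_0)+\beta\log\bigl(\E e^{g_1/\beta}\,\E e^{g_2/\beta}\bigr).
\]
Let $M=\E e^{S/\beta}\ge1$. Since $(e^{g_1/\beta}-1)(e^{g_2/\beta}-1)\ge0$, the two expectations sum to at most $1+M\le2M$. Their product is therefore at most $M^2$, which proves the bound.

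For bounded $S$, the dual formula for entropic value-at-risk \citep{evar} states that
\begin{equation}
\label{eq:evar}
\inf_{\beta>0}\beta\bigl(K+\log\E e^{S/\beta}\bigr)=\sup\bigl\{\E[wS]:w\ge0,\ \E w=1,\ \E[w\log w]\le K\bigr\}.
\end{equation}
By Lemmas~\ref{lem:upper} and~\ref{lem:lower} and Theorem~\ref{thm:value}, the right side is $V(r,\B)$.

\paragraph{Sharpness.}
Let $u$ be a uniform bit, and let $r$ be $u$ flipped with probability $\delta\in(0,1/2)$. Then $P(S=1)=P(S=-1)=\delta$.

Let $\pi$ give mass $1/2$ to each of the events $(r,u)=(0,1)$ and $(1,1)$. Let $\pi'$ give mass $1/2$ to each of $(0,0)$ and $(1,0)$. Take the densities to be constant on these events. Both policies have KL divergence $K=-\frac12\log(\delta(1-\delta))$, and $r$ has the same law under both. So for every reward $f(r)$, with or without a KL penalty, $\pi'$ is a maximizer over $\{\pi,\pi'\}$. Its regret is $1$.

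On the other hand, $\beta=1/\log(1/\delta)$ gives $\E e^{S/\beta}=2-2\delta+\delta^2\le2$. By \eqref{eq:evar},
\[
V(r,\B)\le\frac{K+\log2}{\log(1/\delta)},
\]
and the right side tends to $1/2$ as $\delta\to0$. \qed

\section{Proof of Proposition \ref{prop:sample} (Learning the thresholds)}
\label{app:sample}

Let $H$ range over the upper half-lines, open or closed, together with $\emptyset$ and $\mathbb R$. Define
\[
e_{j,k,H}=\one\{r\in H,\ u\le j\}+\one\{r\notin H,\ u>j+k\}.
\]
These functions take values in $\{0,1\}$, and together they produce at most $m^2(2n+1)$ patterns on $2n$ points. Write $\E_n$ for the sample mean.

We use the relative Vapnik--Chervonenkis inequalities \citep[\S5.1]{bbl}. If a class of $\{0,1\}$-valued functions produces at most $N$ patterns on any $2n$ points, then each of
\[
\E e-\E_ne\le\gamma\sqrt{\E e},\qquad \E_ne-\E e\le\gamma\sqrt{\E_ne},
\qquad\text{where }\gamma=2\sqrt{\log(4N/\alpha')/n},
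\]
holds uniformly over the class with probability at least $1-\alpha'$. Take $\alpha'=\alpha/2$ and $N=m^2(2n+1)$. With probability at least $1-\alpha$, we then have $|\sqrt{\E e}-\sqrt{\E_ne}|\le\gamma$ throughout our class.

For a choice of $k$ and $H_0,\dots,H_{m-2-k}$, put
\[
Z=k+C\sum_j\E e_{j,k,H_j},
\]
and let $Z_n$ be its empirical version. Since $r$ is monotone, each set $\{F_j+F_{j+k}<1\}$ is cut out by an upper half-line. So $\min Z=V(r,\B_C)$ by \eqref{eq:ck} and \eqref{eq:coverage}.

The number $\sqrt Z$ is the Euclidean norm of the vector with entries $\sqrt k$ and $\sqrt{C\,\E e_{j,k,H_j}}$. The triangle inequality gives $|\sqrt Z-\sqrt{Z_n}|\le\gamma\sqrt{Cm}$ for every choice. A minimizer of $Z_n$ therefore satisfies
\[
\sqrt Z\le\sqrt{V(r,\B_C)}+2\gamma\sqrt{Cm}.
\]

For this minimizer, set $\hat f=\sum_j\one\{r\in H_j\}$. Then
\[
\hat f-u\le\#\{j\ge u:r\in H_j\},\qquad u-k-\hat f\le\#\{j<u-k:r\notin H_j\}.
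\]
Hence $\dist(u,[\hat f,\hat f+k])\le\sum_je_{j,k,H_j}$. By \eqref{eq:width}, every maximizer of $J_{\hat f}$ over a class inside $\B_C$ has regret at most $Z$. \qed

\end{document}
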